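# Generic cartoons in Meyer's decomposition are piecewise constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Yves Meyer's cartoon-texture decomposition on the plane, in the form where the total variation of the cartoon is minimized under a bound $\mu$ on the G-norm of the texture. Let $2<q<\infty$. We prove that for every $\mu>0$ there is an open and dense set of images in $L^2\cap L^q$ whose cartoon is piecewise constant, with finitely many disjoint $C^{1,1}$ Jordan curves as edges. On this set the cartoon is unique, and its edges and grey values depend continuously on the image. In particular, Meyer's model creates sharp edges from smooth images in a stable way. The Rudin-Osher-Fatemi model behaves in the opposite way: its minimizer is continuous for a residual set of images in the same space. For Meyer's penalized functional we obtain the same form of the cartoon for an open and dense set of pairs consisting of an image and a regularization parameter. The proofs use the saddle point formulation of Kindermann and Osher and deformations of the level lines of its dual variable.

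## 1 Introduction

A cartoon-texture decomposition writes an image $f$ as a sum $u+v$ of a geometric part and an oscillating part. The word cartoon suggests finitely many patches of constant grey value separated by clean contours. The usual variational models do not impose such a structure. They only ask that $u$ has small total variation.

In the Rudin-Osher-Fatemi (ROF) model [18] the cartoon minimizes

$$|u|_{BV}+\frac1{2\mu}\|f-u\|_{L^2}^2. \tag{1}$$

Meyer [17] proposed to measure the texture in the G-norm $\|\cdot\|_*$ and to minimize

$$|u|_{BV}+\lambda\|f-u\|_*. \tag{2}$$

Kindermann and Osher [16] turned (2) into a saddle point problem and argued that the natural parameter is $\mu=\|f-u\|_*$. This leads to the problem

$$|u|_{BV}\to\min\quad\text{subject to}\quad\|f-u\|_*\le\mu, \tag{3}$$

with the formal optimality conditions

$$-\nabla\cdot\frac{\nabla u}{|\nabla u|}=p,\qquad -\mu\,\nabla\cdot\frac{\nabla p}{|\nabla p|}=f-u. \tag{4}$$

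For the same $\mu$, the textures in (1) and (3) have the same G-norm, and the cartoons computed in [16] look much alike. The authors remark that Meyer's cartoon shows no staircasing. This raises the question of what the two models really do differently.

We answer this question for generic images on $\mathbb R^2$. Let $2<q<\infty$. For an open and dense set of $f\in L^2\cap L^q$, the solution of (3) is a finite linear combination of characteristic functions of Jordan domains (Theorem 3.2). For a residual set of $f$, the minimizer of (1) is continuous (Proposition 3.4). Thus the generic ROF cartoon has no edges, whereas the generic Meyer cartoon varies only across edges. For (2) we obtain the same form of the cartoon for an open and dense set of pairs $(f,\lambda)$ (Theorem 3.3).

The reason is visible in (4). In the ROF model the level line of height $t$ has curvature $(f-t)/\mu$, and the dependence on $t$ keeps different level lines apart. In (4) all level lines have curvature $p$. They solve one and the same prescribed curvature problem, which one expects to have only finitely many minimizers. The difficulty is that $p$ is not a free parameter. It is an unknown function of bounded variation, it is subject to infinitely many constraints, and a small change of $f$ can move its level lines only slightly.

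Section 2 introduces the curves that are extremal for the G-norm. Section 3 states the results and relates them to earlier work. Section 4 gives a criterion for the stability of a piecewise constant cartoon. Section 5 develops deformations of the dual variable, and Section 6 uses them to show that the criterion holds on a dense set.

## 2 G-norm and extremal curves

We fix $2<q<\infty$ and set $X=L^2(\mathbb R^2)\cap L^q(\mathbb R^2)$, with norm $\|\cdot\|=\|\cdot\|_2+\|\cdot\|_q$. We write $J(w)=|w|_{BV}$, $P(F)$ for the perimeter of $F$, and $\langle\cdot,\cdot\rangle$ for the $L^2$ product. Standard facts on $BV$ are taken from [1]. The G-norm and its unit ball are

$$\|g\|_*=\sup\{\langle g,w\rangle: w\in L^2,\ J(w)\le1\},\qquad K=\{g\in L^2:\|g\|_*\le1\}.$$

Since $2\sqrt\pi\|w\|_2\le J(w)$, the supremum is attained and the G-norm is continuous on $L^2$. Moreover $J$ is the support function of $K$, and $g\in\partial J(w)$ means that $g\in K$ and $\langle g,w\rangle=J(w)$.

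**Definition 2.1.** A *curve* is a $C^1$ Jordan curve $\Gamma$ together with a sign. We let $\chi_\Gamma$ be this sign times the characteristic function of the enclosed domain. The unit normal $\nu$ points towards the smaller value of $\chi_\Gamma$, and $\kappa=\nabla\cdot\nu$ is the curvature. Convergence of curves is convergence in $C^1$ with equal signs. We put

$$E_g(\Gamma)=|\Gamma|-\langle g,\chi_\Gamma\rangle ,$$

where $|\Gamma|$ is the length. For $g\in K$ we have $E_g\ge0$. The curves with $E_g=0$ are called *extremal*. They form the set $Z(g)$, and their union is $S(g)$.

If $w$ is a superposition of functions $\chi_\Gamma$, $\Gamma\in Z(g)$, with nonnegative weights, then $g\in\partial J(w)$, and $J(w)$ is the corresponding superposition of the lengths.

We use Tamanini's regularity theorem [19]. Call a family of sets $F$ *uniformly almost minimal* if $P(F)\le P(G)+Cr^{1+2\alpha}$ whenever $G$ differs from $F$ only in a disc of radius $r\le r_0$, with common constants $C,r_0>0$ and $\alpha\in(0,\frac12)$. Such planar sets have $C^{1,\alpha}$ boundaries. If they stay in a fixed disc and converge in measure, their boundaries converge in $C^1$. By Hölder's inequality this applies to minimizers of $P(F)-\int_Fg$ with $g$ in a bounded subset of $L^q$, also when $F$ is constrained to lie between two fixed smooth sets.

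**Lemma 2.2.** *Let $g\in K\cap X$.*

*(a) If $g\in\partial J(w)$ and $t\neq0$, then $\{w>t\}$ has an open representative bounded by finitely many disjoint curves. We sign them so that $\nu$ points out of this set and call them level curves. They belong to $Z(g)$, and $w=\int\sum\chi_\Gamma\,dt$, the sum running over the level curves of height $t$.*

*(b) Let $g_n\in K$ converge to $g$ in $L^2$. The sets of positive finite measure with $P(F)=|\int_Fg_n|$ for some $n$ lie in a fixed disc and have measure bounded below. There are $c,r_0>0$ such that each of them, and its complement, has measure at least $cr^2$ in every disc of radius $r\le r_0$ centred on its boundary. If $g_n\to g$ in $X$, every sequence $\Gamma_n\in Z(g_n)$ has a subsequence converging to a curve of $Z(g)$.*

*(c) If $g$ is bounded, extremal curves are $C^{1,1}$, and in every open disc $\kappa$ lies between the essential infimum and supremum of $g$. If also $g\in BV$, then*

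$$g^{\rm out}\le\kappa\le g^{\rm in}\quad\text{a.e. on }\Gamma\in Z(g), \tag{5}$$

*where $g^{\rm out}$ is the trace on the side to which $\nu$ points.*

These facts are known. Part (a) is [6, Prop. 3] combined with the regularity theorem: the boundary curves have nonnegative energies that add up to zero. The bounds in (b) are from [6], in the form of [9, Lemma 2.8], and the convergence follows from the regularity theorem. Part (c) follows from one-sided first variations.

**Lemma 2.3.** *Let $g\in K\cap X$.*

*(a) Extremal curves through a common point have the same normal there. These normals form a continuous field $\nu_g$ on the compact set $S(g)$.*

*(b) Let $\mathcal N$ be a neighbourhood of $Z(g)$, and let $\tilde g$ be bounded and sufficiently close to $g$ in $X$. If $E_{\tilde g}\ge0$ for all curves in $\mathcal N$ with $|\kappa|\le\|\tilde g\|_\infty$, then $\tilde g\in K$ and $Z(\tilde g)\subset\mathcal N$.*

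*(c) No extremal curve has constant curvature $c$ and a one-sided neighbourhood in which $g=c$.*

*Proof.* (a) For $\Gamma_1,\Gamma_2\in Z(g)$ and $w=\chi_{\Gamma_1}+\chi_{\Gamma_2}$ we have $g\in\partial J(w)$ and $J(w)=|\Gamma_1|+|\Gamma_2|$. A transversal crossing would give a level set of $w$ a corner. At a tangency with opposite normals, a region between the curves would give a level set a cusp. So the curves would coincide near that point, and $Dw$ would cancel there, which contradicts the value of $J(w)$. Continuity follows from the compactness of $Z(g)$.

(b) If $\|\tilde g\|_*>1$, then $\tilde g/\|\tilde g\|_*$ is close to $g$ and has an extremal curve. By Lemma 2.2 this curve lies in $\mathcal N$ and has $|\kappa|\le\|\tilde g\|_\infty$. But it satisfies $E_{\tilde g}<0$. The inclusion follows from Lemma 2.2(b).

(c) The curve would be a circle of radius $1/|c|$ with the sign of $c$. The function $2\pi r-|c|\pi r^2$ has a strict maximum at this radius, so nearby concentric circles would have negative energy. $\square$

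The next lemma shows that a small change of the texture can accommodate a small change of the level lines of $p$. In part (b) the curvatures need not converge, and this will be essential.

**Lemma 2.4.** *Let $g\in K$ be bounded with compact support.*

*(a) Assume that $g$ is essentially continuous at almost every point. For every $\eta>0$ there is $\epsilon>0$ with the following property. Let $w\in BV$ have compact support, and for almost every $t$ let $\{w>t\}$ be bounded by finitely many disjoint curves $\Psi(L)$, with $L\in Z(g)$ and $\|\Psi-\mathrm{id}\|_{C^{1,1}}\le\epsilon$. Here $\Psi$ may depend on the curve, and the signs are as in Lemma 2.2(a). Then there is a bounded, compactly supported $\tilde g\in\partial J(w)$ with $\|\tilde g-g\|<\eta$.*

*(b) For each $n$ let $L_1^n,\dots,L_N^n$ be disjoint curves with uniformly bounded curvature. Suppose that $L_j^n\to L_j\in Z(g)$, where the $L_j$ need not be distinct. Then for large $n$ there are bounded, compactly supported $g_n\in K$ with $Z(g_n)=\{L_1^n,\dots,L_N^n\}$ and $g_n\to g$ in $X$.*

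*Proof.* Let $B$ be an open disc containing $\operatorname{supp}g$ and $S(g)$, and let $\delta>0$. In case (a) put $\omega(y)=2\delta+\operatorname{ess\,osc}_{B(y,2\delta)}g$. In case (b) put $w=\sum_j\chi_{L_j^n}$, and let $\omega=\delta+C$ within distance $2\delta$ of the $L_j$ and $\omega=\delta$ elsewhere, where $C$ bounds $\|g\|_\infty+|\kappa|$. In both cases $\|\omega1_B\|\to0$ as $\delta\to0$.

Fix $\delta$. For small $\epsilon$, or large $n$, and almost every $y$, the curves in question satisfy $|\kappa-g(y)|\le\omega(y)-\delta$ in $B(y,\delta)$. We claim that for small $\epsilon$, or large $n$, the sets $F=\{w>t\}$, $t>0$, satisfy

$$P(G)-\int_Gg+\int_{B\cap(G\triangle F)}\omega\ \ge\ P(F)-\int_Fg\qquad\text{whenever }|G|<\infty. \tag{6}$$

Otherwise (6) fails for a sequence $F_k$ whose boundary curves approach $Z(g)$. In each small disc these curves have nearly equal normals, by Lemma 2.3(a). Consecutive sheets of a boundary have opposite normals, so $\partial F_k$ has locally only one sheet. Hence a subsequence converges in $C^1$ to the boundary of a set $F$ with $P(F)=\int_Fg$.

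Let $G_k$ minimize the left side of (6) for $F_k$. Intersecting with $B$ does not increase this expression, so we may take $G_k\subset B$. Then

$$\delta|G_k\triangle F_k|\le P(F_k)-\int_{F_k}g\to0.$$

The $G_k$ are uniformly almost minimal, so $\partial G_k\to\partial F$. Thus $G_k\triangle F_k$ eventually lies in a thin neighbourhood of $\partial F_k$. There the signed distance $d$ from $F_k$ is $C^{1,1}$ and $|\Delta d-g|\le\omega$. The divergence theorem gives $P(G_k)-P(F_k)\ge\int(1_{G_k}-1_{F_k})\Delta d$. This implies (6) for $G_k$, a contradiction.

The same argument applies to $\{w\le t\}$, $t<0$, with $-g$. Integrating over $t$ gives

$$J(w+\varphi)-J(w)\ge\langle g,\varphi\rangle-\int_B\omega|\varphi|\qquad\text{for all }\varphi\in L^2.$$

By the sum rule for subdifferentials there is $\tilde g\in\partial J(w)$ with $|\tilde g-g|\le\omega1_B$. This proves (a).

For (b) it remains to remove additional extremal curves. Let $d_j$ be the signed distance from $L^n_j$, increasing along $\nu$. Let $\zeta$ be a smooth function of small support with $\zeta(0)=1$ and $0\le\zeta<1$ elsewhere. Then $g^*=\nabla\cdot\sum_j\zeta(d_j)\nabla d_j$ is bounded, lies in $K$, and has exactly the $L_j^n$ as extremal curves. Take $(1-\theta)\tilde g+\theta g^*$ with small $\theta>0$, and let $\delta$ tend to zero slowly as $n\to\infty$. $\square$

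## 3 Meyer-decomposition

Dividing $f$ and $u$ by $\mu$ reduces (1) and (3) to $\mu=1$, which we assume in the proofs. The weak form of (4) is then

$$p\in\partial J(u),\qquad f-u\in\partial J(p). \tag{7}$$

We call such a pair a *saddle point* for $f$. The level curves of $u$ are extremal for $p$, and the level curves of $p$ are extremal for the texture $f-u$. The first part of the next lemma is the analogue for (3) of [16, Theorems 3.3 and 3.4].

**Lemma 3.1.** *For $f\in X$ the saddle points form a nonempty product set, whose first factor is the set of solutions of (3). Let $f_n\to f$ in $X$, and let $(u_n,p_n)$ be saddle points for $f_n$. Then $u_n$ and $p_n$ are uniformly bounded and supported in a fixed disc. A subsequence converges in $X$ to a saddle point $(u,p)$ for $f$, with $J(p_n)\to J(p)$.*

*Proof.* The minimal value $V(f)$ of (3) is the infimal convolution of $J$ with the indicator function of $K$. It is attained by weak compactness. Since $K$ contains a ball of $L^2$, the convex function $V$ is locally bounded, and hence locally Lipschitz, on $L^2$. By the subdifferential formula for an exact infimal convolution, (7) holds if and only if $u$ solves (3) and $p\in\partial V(f)$.

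Next we note that weak $L^2$ convergence $w_n\rightharpoonup w$ together with $J(w_n)\to J(w)<\infty$ implies strong convergence. Pass to a subsequence. For almost every $t$ the sets $\{w_n>t\}$ converge locally in measure. By lower semicontinuity and the coarea formula their perimeters converge in $L^1(dt)$, and we may assume almost everywhere. The isoperimetric inequality outside a large disc then gives global convergence in measure. Finally,

$$\|w_n-w\|_2\le\int|\{w_n>t\}\triangle\{w>t\}|^{1/2}dt,$$

and the integrand is dominated by a multiple of the sum of the two perimeters.

Now let $(u,p)$ be a weak limit of $(u_n,p_n)$. Then $u$ solves (3), $p\in\partial V(f)$, and $J(u_n)=V(f_n)\to J(u)$. So $u_n\to u$ in $L^2$. Consequently $J(p_n)=\langle p_n,f_n-u_n\rangle\to J(p)$, and $p_n\to p$ in $L^2$. Lemma 2.2(b), applied to $p_n$ and to $f_n-u_n$, confines the level sets to a fixed disc and bounds their measure from below. With Chebyshev's inequality this gives the uniform bounds, and hence convergence in $X$. $\square$

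Our main result is the following.

**Theorem 3.2.** *Let $2<q<\infty$ and $\mu>0$. There is an open and dense set $\mathcal O\subset X$ such that for $f\in\mathcal O$ problem (3) has exactly one solution, and*

$$u=\sum_{i=1}^m a_i\chi_{\Gamma_i},\qquad a_i>0, \tag{8}$$

*with finitely many pairwise disjoint $C^{1,1}$ curves $\Gamma_i$. The number $m$ is locally constant on $\mathcal O$. Locally, the values $a_i$ and the curves $\Gamma_i$ depend continuously on $f$.*

Here $m\ge1$ exactly when $\|f\|_*>\mu$. For the penalized functional we have the following version.

**Theorem 3.3.** *Let $2<q<\infty$. For an open and dense set of pairs $(f,\lambda)\in X\times(0,\infty)$, the functional (2) has exactly one minimizer, and it has the form (8) with $m\ge0$.*

Both theorems are proved in Section 6. The comparison with the ROF model is a simple consequence of known estimates.

**Proposition 3.4.** *For every $\mu>0$ and a residual set of $f\in X$, the minimizer of (1) is continuous.*

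*Proof.* The minimizer $U$ is characterized by $f-U\in\partial J(U)$. The map $f\mapsto U$ commutes with translations and is nonexpansive in $L^2$ and in $L^\infty$. So $U$ is Lipschitz when $f\in C_c^\infty$.

Let $f_n\to f$ in $X$ for such an $f$. By Lemma 2.2(b), the level sets of $U_n$ satisfy uniform density estimates. If $\|U_n-U\|_\infty>3\epsilon$, these estimates and the Lipschitz bound for $U$ give $|U_n-U|>\epsilon$ on a set of measure at least $c(\epsilon)>0$. Hence $U_n\to U$ uniformly. For each $k$, the set of images whose minimizer is within uniform distance $1/k$ of a continuous function therefore has dense interior. $\square$

Since $C_c^\infty$ is dense in $X$, we obtain the following.

**Corollary 3.5.** *The images $f\in C_c^\infty$ whose Meyer cartoon is a nonzero function of the form (8), stable under small perturbations in $X$, are dense in $\{f\in X:\|f\|_*>\mu\}$. For a residual subset of the latter set, the Meyer cartoon is nonzero and piecewise constant, while the ROF cartoon is nonconstant and continuous.*

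Some exceptional images have to be excluded. Let $u$ be smooth and radial, equal to $1$ for $|x|\le1$, strictly decreasing for $1\le|x|\le2$, and zero beyond. Let $p=\nabla\cdot z$, where $z$ equals $x$, $x/|x|$ and $2x/|x|^2$ in these three regions. Then $Z(p)$ consists of the positive circles $|x|=r$, $1\le r\le2$, and $(u,p)$ is a saddle point for $f=u+p$. Every solution is a superposition of these circles and has the same integrals as $u$ over the corresponding discs. So the smooth function $u$ is the only solution.

We now turn to earlier work. Problem (3) appears in [2]. Trivial decompositions, exact decompositions and examples of nonuniqueness are studied in [10, 13, 14, 16, 17]. Staircasing in Meyer's model has been observed numerically [12]. For the ROF model, flat zones are known to occur [15], and the minimizer has no jumps outside those of the image [5]. The latter property extends to many other denoising models [7, 20], although not to TV-$L^1$ [11, 20]. By Corollary 3.5 it fails for Meyer's model on a dense set of smooth images with nonzero cartoon.

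Piecewise constant solutions are known to exist when the data consist of finitely many linear measurements [3, 4]. The closest result to ours is that of De Castro, Duval and Petit [9]. They prove that a piecewise constant solution of a TV-regularized inverse problem with a $C^1$ kernel is stable if its edges are strictly stable and there are no other extremal curves. Section 4 adapts their idea to a discontinuous dual variable. In [9] the nondegeneracy is an assumption on the unknown image, and denoising is not covered. Most of our work consists in proving that nondegeneracy holds on a dense set. We know of no earlier description of the generic Meyer cartoon.

## 4 Stable edges

A *step function* is a function $p=p[b]=\sum_{j=1}^Nb_j\chi_{L_j}$ with disjoint $C^{1,1}$ curves $L_j$, called its *lines*, and weights $b_j\ge0$. We also write $p[d]$ for arbitrary $d\in\mathbb R^N$.

A *tube* is a smoothly embedded annulus with coordinates $(s,r)\in\mathbb T\times[-1,1]$ and Jacobian $\mathfrak j>0$. We identify a function $y(s)$ with its graph, signed so that $\nu$ points towards increasing $r$.

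**Lemma 4.1.** *Let $y_0$ be a $C^1$ graph in the interior of a tube that meets the lines of a step function $p$ only transversally, at parameters $s_k$. There is a quadratic form*

$$Q(\phi)=\int\big(\alpha\phi'^2+2\beta\phi\phi'+\gamma\phi^2\big)\,ds+\sum_kc_k\phi(s_k)^2$$

*with bounded coefficients and $\inf\alpha>0$ such that, for every $\epsilon>0$,*

$$\big|E_{\tilde p}(y+\phi)+E_{\tilde p}(y-\phi)-2E_{\tilde p}(y)-Q(\phi)\big|\le\epsilon\|\phi\|_{H^1}^2 \tag{9}$$

*under the following conditions. The graphs $y\pm\phi$ are sufficiently close to $y_0$ in $C^1$. Moreover $\tilde p=\sum_j\int\chi_L\,d\sigma_j(L)$, where $\sigma_j$ is a positive measure on curves sufficiently close to $L_j$, with mass sufficiently close to $b_j$.*

*Proof.* We compute second derivatives along $y+t\phi$, $|t|\le1$. The length is $\int\ell(s,y,y')\,ds$ with smooth $\ell$ and $\ell_{y'y'}>0$. Its second derivative is a quadratic form whose coefficients converge uniformly as $y\pm\phi\to y_0$.

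For $L$ near $L_j$ put $a(t)=\langle\chi_L,\chi_{y+t\phi}\rangle$. Then

$$a'(t)=\int(\chi_L\mathfrak j)(s,y+t\phi)\,\phi\,ds .$$

By the implicit function theorem, the graph crosses $L$ at parameters $s_k(t)$ near the corresponding $s_k$, and $s_k'(t)=e_k(t)\phi(s_k(t))$. The factor $e_k$ depends continuously on the crossing point and the two tangents. Hence

$$a''(t)=\int\chi_L\,\partial_r\mathfrak j\,\phi^2\,ds+\sum_k\pm\,\mathfrak j\,e_k(t)\,\phi(s_k(t))^2 .$$

Since $H^1(\mathbb T)\subset C^{1/2}$, this quadratic form converges, uniformly on the unit ball of $H^1$, as $L\to L_j$ and $y\pm\phi\to y_0$. Integration against $(1-|t|)\,dt$ and $\sigma_j$ gives (9). $\square$

**Definition 4.2.** A step function $p\in K$ is *regular* if all its weights are positive and $Z(p)$ consists of finitely many disjoint curves $\Gamma_1,\dots,\Gamma_m$ with the following property. Each $\Gamma_i$ meets the lines only transversally, and in some tube its form $Q$ is coercive on $H^1$.

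To the lines and the curves $\Gamma_i$ we associate the space

$$W=\{d\in\mathbb R^N:\ p[d]=0\text{ a.e. on }\Gamma_i\text{ and }\langle p[d],\chi_{\Gamma_i}\rangle=0\text{ for all }i\}$$

and the vectors

$$A_i=\big(\langle\chi_{\Gamma_i},\chi_{L_j}\rangle\big)_j,\qquad l=(|L_j|)_j .$$

**Proposition 4.3.** *Let $p$ be regular, with $W=\{0\}$ and $A_1,\dots,A_m$ linearly independent. Let $u=\sum a_i\chi_{\Gamma_i}$ with $a_i>0$, and let $v\in K\cap X$ satisfy $Z(v)=\{L_1,\dots,L_N\}$. Then the conclusions of Theorem 3.2 hold in a neighbourhood of $f=u+v$.*

*Proof.* Clearly $(u,p)$ is a saddle point. We show that it is the only one. If $(u,\bar p)$ is a saddle point, the level curves of $\bar p$ belong to $Z(v)$, so $\bar p=p[\bar b]$. Every $\Gamma_i$ is extremal for both $p$ and $\bar p$. Comparing curvatures and energies gives $\bar b-b\in W$, so $\bar p=p$. If $(\bar u,p)$ is a saddle point, then $\bar u=\sum\bar a_i\chi_{\Gamma_i}$, and every $L_j$ is extremal for $f-\bar u$. Hence $\sum(\bar a_i-a_i)A_i=0$, and $\bar u=u$.

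Let $f_n\to f$, with saddle points $(u_n,p_n)$. By Lemma 3.1 they converge to $(u,p)$, and $f_n-u_n\to v$ in $X$. By Lemma 2.2(b), the level curves of $p_n$ approach the lines and $Z(p_n)$ approaches $\{\Gamma_1,\dots,\Gamma_m\}$. Thus $p_n$ is a superposition as in Lemma 4.1. Evaluating it away from the lines shows that the masses tend to the $b_j$.

Suppose that $Z(p_n)$ contains two distinct graphs $y\pm\phi$ near $\Gamma_i$. Their second difference in (9) equals $-2E_{p_n}(y)\le0$. For large $n$ this contradicts the coercivity of $Q$. So there is at most one extremal curve $\Gamma_i^n$ near each $\Gamma_i$. Since $u_n\to u$, there is exactly one, and $u_n=\sum a_i^n\chi_{\Gamma_i^n}$ with $a_i^n\to a_i$. The curves are $C^{1,1}$ because $p_n$ is bounded.

Any other solution $\bar u_n$ is a combination of the same curves. Choose level curves $L_j^n\to L_j$ of $p_n$. They are extremal for both textures, so $\langle\bar u_n-u_n,\chi_{L_j^n}\rangle=0$ for all $j$. Linear independence persists for large $n$, and therefore $\bar u_n=u_n$.

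This proves uniqueness and (8) in a neighbourhood of $f$. Continuous dependence there follows from uniqueness and Lemmas 3.1 and 2.2(b). $\square$

## 5 Deformation of the dual variable

We want to approximate a given dual variable by regular step functions. An approximation will usually violate the constraint $p\in K$, and simply rescaling it may leave the wrong extremal curves. We correct both defects by moving its level lines. This works when no extremal curve runs along a jump of $p$.

**Definition 5.1.** A function $p\in K\cap BV$ is *clean* if it is bounded, has compact support, and $|Dp|(\Gamma)=0$ for all $\Gamma\in Z(p)$.

**Lemma 5.2.** *Let $p$ be clean, $p\in\partial J(u)\cap\partial J(\tilde u)$, and $u\neq\tilde u$. Then there is an open set $R$ with $|Dp|(R)>0$ on which $|\tilde u-u|$ is essentially bounded away from zero.*

*Proof.* After possibly exchanging $u$ and $\tilde u$, there are nonzero $s<t$ such that

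$$R=\{\tilde u>t\}\setminus\overline{\{u>s\}}$$

is nonempty. On $R$ we have $\tilde u-u\ge t-s$. Suppose that $|Dp|(R)=0$. Then $p$ is constant on each component of $R$. By (5) and cleanness, the arcs bounding a component have this constant as curvature.

Let $x$ lie on the boundaries of both level sets. Their normals agree at $x$, so locally $R$ is the region $\{h_1<y<h_2\}$ between two $C^{1,1}$ graphs, which are tangent wherever they meet. If $x\in\partial R$, some maximal interval on which $h_1<h_2$ ends at a point of tangency. On this interval the two graphs have the same constant curvature. They then coincide, which is impossible.

Thus $\partial R$ avoids the intersection of the two boundaries. It follows that $\partial R$ is a nonempty union of entire level curves. Each of them contradicts Lemma 2.3(c). $\square$

The next lemma makes the dual variable of a smooth image clean.

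**Lemma 5.3.** *Let $f\in C_c^\infty$ have the saddle point $(u,p)$ with $u\ne0$, and let $\epsilon>0$. There are a clean $\hat p$ and a nonzero finite sum $\hat u=\sum a_i\chi_{\Gamma_i}$, with $a_i>0$ and $\Gamma_i\in Z(\hat p)$, such that $\|\hat u-u\|<\epsilon$ and, for almost every $t$,*

$$\{\hat p>t\}=\Psi_t(\{p>t\}),\qquad\|\Psi_t-\mathrm{id}\|_{C^{1,1}}\le\epsilon .$$

*Proof.* Put $v=f-u$. We first compare the jumps of $u$ and $p$, in the spirit of [5]. Their jump sets are covered, up to zero length, by countably many level curves. At almost every common jump point, (5) for $p$ on a level curve of $u$ shows that $p$ and $u$ jump in the same direction. Then (5) for $v$ on a level curve of $p$ shows that $v$ does not jump in the opposite direction. This is impossible, since $u+v$ is continuous.

Hence $|Dp|$ vanishes on the jump set of $u$. Level curves of $u$ of different heights meet only in this set, up to zero length. So only countably many heights have level curves of positive $|Dp|$-measure. A Riemann sum for the formula in Lemma 2.2(a), taken over the other heights, gives $\hat u$. The set $\Sigma=\bigcup\Gamma_i$ satisfies $|Dp|(\Sigma)=0$.

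We now spread out the remaining jumps of $p$ along extremal curves. Let

$$A=\{x\in S(p)\cap S(v):\nu_p(x)=\nu_v(x)\}\setminus\Sigma .$$

By (5), $|Dp|(\Gamma\setminus A)=0$ for all $\Gamma\in Z(p)$. By Lemma 2.3(a) there are $r_0>0$ and a neighbourhood $\mathcal N$ of $Z(p)$ with the following property. For $x_0\in A$, all curves in $\mathcal N\cup Z(v)$ have normals within $1/10$ of $\nu_p(x_0)$ in $B(x_0,r_0)$. By the Vitali-Besicovitch theorem, $|Dp|$-almost all of $A$ is covered by disjoint open discs $D_k$ that are centred in $A$, have radius less than $r_0/4$, and avoid $\Sigma$.

In one such disc $D_k$ take coordinates $(x,y)$ with the $y$-axis along the normal at the centre. Let $I$ be the set of heights whose level curves meet $D_k$. For $t\in I$, the set $\{p>t\}$ is there the subgraph of a function $g_t$. These functions are uniformly $C^{1,1}$ and nonincreasing in $t$. Let $\zeta\ge0$ be smooth and positive exactly on $D_k$, and put $\zeta_t(x)=\zeta(x,g_t(x))$. For $|t|\le\|p\|_\infty$ define in $D_k$

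$$\Psi_t(x,y)=\Big(x,\ y+\epsilon_k\,\zeta(x,y)\int_I(s-t)\,\zeta_s(x)\,ds\Big),$$

and let $\Psi_t=\mathrm{id}$ outside the discs and for all other $t$. For small enough $\epsilon_k>0$, these maps are as close to the identity in $C^{1,1}$ as we wish. Their second component is increasing in $y$ and nonincreasing in $t$. So the sets $\Psi_t(\{p>t\})$ are nested and define a function $\hat p$, which is close to $p$ in $X$.

The graph $g_t$ is displaced by $\xi_t=\epsilon_k\zeta_t\int_I(s-t)\zeta_s\,ds$. For fixed $x$, this function of $t$ has integral zero and changes sign at most once, from positive to negative. On each vertical chord of $D_k$ we therefore have

$$\int^y(\hat p-p)=\int_I\big(\min(y,g_t+\xi_t)-\min(y,g_t)\big)\,dt\le\int_{\{t\in I:\,g_t<y\}}\xi_t\,dt\le0,$$

where the first integral starts at the lower end of the chord and vanishes at the upper end. For $\Gamma\in\mathcal N$, the function $\chi_\Gamma$ is nonincreasing along the chords. Integration by parts gives $E_{\hat p}\ge E_p$ on $\mathcal N$, with equality for the $\Gamma_i$. By Lemma 2.3(b), $\hat p\in K$ and $\Gamma_i\in Z(\hat p)\subset Z(p)$.

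Finally let $\Gamma\in Z(\hat p)$. Inside $D_k$, the displaced graphs of different heights are disjoint. Indeed, if two of them met over $x$, then $\zeta_s(x)>0$ for all intermediate heights $s$, and $\Psi_t$ would be strictly monotone in $t$ on that chord. The coarea formula gives $|D\hat p|(\Gamma\cap D_k)=0$. Outside the discs the level curves are unchanged, and $|Dp|(\Gamma\setminus\bigcup D_k)=0$. So $\hat p$ is clean. $\square$

We call a $C^{1,1}$ line *$M$-corrugated* if it is a finite union of closed $C^2$ arcs on each of which $|\kappa|>M$. Suppose a curve with $|\kappa|\le M$ is tangent to such a line. Comparing second derivatives shows that it leaves the line at once in both directions, on sides that are determined by the line alone. In particular it meets the line in only finitely many points.

**Lemma 5.4.** *Let $p$ be clean, and let $u=\sum a_i\chi_{\Gamma_i}\neq0$ be a finite sum with $a_i>0$ and $\Gamma_i\in Z(p)$. Let $p_n$ be step functions supported in a fixed disc, with $p_n\to p$ in $X$ and $J(p_n)\to J(p)$. Assume that $\sup_n\|p_n\|_\infty<M$ and that all their lines are $M'$-corrugated for some $M'>M$. Let $\rho\ge0$ be a continuous function on the space of curves.*

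*Then, along a subsequence, there are diffeomorphisms $\Phi_n\to\mathrm{id}$ in $C^3$ and numbers $c_n\to1$ such that $\tilde p_n=c_n\,p_n\circ\Phi_n^{-1}$ has the following properties.*

*(a) $\tilde p_n\in K$, and $\rho=0$ on $Z(\tilde p_n)$.*

*(b) There are finite positive combinations $u_n\to u$ in $X$ of functions $\chi_\Gamma$ whose curves satisfy $E_{\tilde p_n}(\Gamma)=\rho(\Gamma)/n$. These curves approach $Z(p)$.*

*Proof.* Let $\mathcal C$ be the compact set of curves with $|\kappa|\le M$ in a small closed neighbourhood of $Z(p)$. For large $n$ put

$$\ell_n(\Gamma)=|\Gamma|-\frac{\rho(\Gamma)}n,\qquad N_n(h)=\max_{\Gamma\in\mathcal C}\frac{\langle h,\chi_\Gamma\rangle}{\ell_n(\Gamma)} .$$

Take vector fields $Y_1,Y_2,\ldots\in C_c^\infty$ with dense span in $C_0(\mathbb R^2;\mathbb R^2)$. Fix $k_0$. For $\theta$ in a small closed ball of $\mathbb R^{k_0}$ set $\Phi_\theta=\mathrm{id}+\sum\theta_kY_k$ and $p_{n,\theta}=p_n\circ\Phi_\theta^{-1}$.

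The lines of $p_{n,\theta}$ are $M$-corrugated, so $|Dp_{n,\theta}|(\Gamma)=0$ for $\Gamma\in\mathcal C$. Mollifying $\chi_\Gamma$ and using dominated convergence, we obtain

$$\partial_{\theta_k}\langle p_{n,\theta},\chi_\Gamma\rangle=-\int\chi_\Gamma\,(Y_k\circ\Phi_\theta^{-1})\cdot dDp_{n,\theta}.$$

The right side is jointly continuous in $(\theta,\Gamma)$.

We minimize over the ball the function

$$\psi_n(\theta)=J(u)\,N_n(p_{n,\theta})-\langle u,p_{n,\theta}\rangle+|\theta|^2 .$$

Since $J(u)=\sum a_i|\Gamma_i|$ and $N_n(p_{n,\theta})>0$, we have $\psi_n(\theta)\ge|\theta|^2$. Also $\psi_n(0)\to0$. So the minimizers $\theta_n$ tend to zero and are eventually interior.

By Danskin's theorem [8], at an interior minimum of a maximum of $C^1$ functions, zero is a convex combination of gradients of active functions. Hence there is a finitely supported probability measure $\sigma_n$ on the curves attaining $N_n(p_{n,\theta_n})$ such that $u_n=J(u)\int\chi_\Gamma/\ell_n(\Gamma)\,d\sigma_n$ satisfies

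$$\int(u_n-u)\,(Y_k\circ\Phi_{\theta_n}^{-1})\cdot dDp_{n,\theta_n}=2\theta_{n,k},\qquad k\le k_0. \tag{10}$$

Now let $k_0$ tend to infinity so slowly that $|\theta_n|\to0$ and $\Phi_n=\Phi_{\theta_n}\to\mathrm{id}$ in $C^3$. Put $c_n=1/N_n(p_{n,\theta_n})$, which tends to $1$. Then $E_{\tilde p_n}\ge\rho/n$ on $\mathcal C$, with equality on $\operatorname{supp}\sigma_n$. Lemma 2.3(b) gives (a). It remains to show that $u_n\to u$.

The supports of $\sigma_n$ approach $Z(p)$, and a subsequence of $\sigma_n$ converges weakly to a measure $\sigma$ on $Z(p)$. Thus $u_n$ converges in $X$ to

$$\tilde u=J(u)\int\frac{\chi_\Gamma}{|\Gamma|}\,d\sigma,\qquad\text{and}\quad p\in\partial J(\tilde u).$$

The functions $p_{n,\theta_n}$ converge strictly to $p$, so $|Dp_{n,\theta_n}|\rightharpoonup|Dp|$. Since $p$ is clean, $\Gamma_n\to\Gamma\in Z(p)$ implies $\chi_{\Gamma_n}Dp_{n,\theta_n}\rightharpoonup\chi_\Gamma Dp$. Passing to the limit in (10) gives $(\tilde u-u)Dp=0$, where $\tilde u$ is defined pointwise by the integral.

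By Fubini's theorem, $|Dp|$-almost every point lies on no $\Gamma_i$ and on $\sigma$-almost no curve. At such points $\tilde u-u$ is continuous. Lemma 5.2 now forces $\tilde u=u$. $\square$

## 6 Density

Fix $f\in C_c^\infty$ with a saddle point $(u,p)$, $u\neq0$. Put $v=f-u$, and fix $\eta\in(0,1)$.

We need a bound that does not depend on the approximations. If $w\in K$, $g\in\partial J(w)\cap X$, and $F=\{w>t\}$ is nonempty with $t>0$, then

$$2\sqrt{\pi|F|}\le P(F)\le\|g\|_q|F|^{1-1/q},\qquad t|F|\le P(F).$$

Since $q>2$, this bounds $t$ in terms of $\|g\|_q$. Negative levels are treated in the same way. So we can fix $M$ such that $\|w\|_\infty<M-1$ whenever $w\in K$ has a subgradient within distance $1$ of $v$.

We call a pair $(\tilde u,\tilde p)$ *admissible* if the following three conditions hold.

1. $\tilde p\in K$ is a step function with $M$-corrugated lines. Zero weights are allowed.
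2. $\tilde u=\sum a_i\chi_{\Gamma_i}\ne0$ is a finite sum with $a_i>0$ and distinct $\Gamma_i\in Z(\tilde p)$, and $\|\tilde u-u\|<\eta$.
3. All lines are extremal for some bounded, compactly supported $\tilde v\in K$ with $\|\tilde v-v\|<\eta$.

Then $\|\tilde p\|_\infty<M-1$. By Lemma 2.4(b), the third condition persists when the lines are perturbed or duplicated by disjoint nearby curves with bounded curvature.

**Lemma 6.1.** *Admissible pairs exist, with $J(\tilde p)$ arbitrarily close to $J(p)$.*

*Proof.* The function $v$ is essentially continuous off the level curves of $u$ of rational height. Apply Lemma 5.3 with small $\epsilon$. By Lemma 2.4(a) we may assume that $\hat p\circ\Phi^{-1}$ has a bounded, compactly supported subgradient $v_\Phi$ with $\|v_\Phi-v\|<\eta/2$ whenever $\|\Phi-\mathrm{id}\|_{C^{2,1}}\le\epsilon$.

Take Riemann sums $p_n^0$ over finitely many level sets of $\hat p$, with $p_n^0\to\hat p$ uniformly and $J(p_n^0)\to J(\hat p)$. For fixed $n$ we modify their curves in three steps. First we shrink the superlevel sets by small distances that increase with the height. This makes the curves disjoint. Then we smooth the curves, keeping a fixed curvature bound $C$. Finally we replace each curve by the normal graph of a periodic function $\psi$ with $\psi''=\pm(C+M+2)$ alternately on $2k$ arcs of equal length. We can take $\|\psi\|_{C^1}=O(1/k)$, and the new curvature is $\kappa-\psi''+O(1/k)$.

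In this way we obtain step functions with $(M+1)$-corrugated lines of bounded curvature that converge to the curves of $p_n^0$. For a sufficiently fine approximation $p_n$, the images of its lines satisfy the third admissibility condition under every $\Phi$ as above. Otherwise we could extract a sequence of such maps converging locally in $C^2$ to some $\Phi$, and Lemma 2.4(b) with $g=v_\Phi$ would give a contradiction.

We can also arrange that $p_n\to\hat p$ in $X$, $J(p_n)\to J(\hat p)$ and $\sup\|p_n\|_\infty<M$. Lemma 5.4, applied to $\hat p$ and $\hat u$ with $\rho=0$, yields an admissible pair. The value $J(\hat p)$ tends to $J(p)$ as $\epsilon\to0$. $\square$

**Lemma 6.2.** *Let $(\tilde u,\tilde p)$ be admissible, with curves $\Gamma_1,\dots,\Gamma_m$. By arbitrarily small changes of the lines, the weights and these curves, it can be turned into an admissible pair whose step function is regular and has exactly the $m$ changed curves as extremal curves.*

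*Proof.* In this proof we write $u,p$ for $\tilde u,\tilde p$.

*Step 1: unique continuation.* Let $p^1\le p^2$ be step functions bounded by $M$ with the same $M$-corrugated lines. Let $\Gamma^1,\Gamma^2$ be $C^{1,1}$ curves whose curvatures off the lines are $p^1$ and $p^2$. Suppose they have a common point and the same normal there. In each direction they leave this point through the same component of the complement of the lines, as arcs of constant curvature.

If $p^1=p^2$, these arcs coincide. They also coincide if the curves are graphs $y^1\le y^2$ in a tube, because then the upper arc has curvature both at most and at least that of the lower arc. In both cases the curves coincide entirely, by connectedness. With Lemma 2.3(a), it follows that the curves in $Z(p)$ are pairwise disjoint. Also $p$ is clean.

*Step 2: isolating the curves.* Apply Lemma 5.2 to the sums of the positive and of the negative terms of $\sum c_i\chi_{\Gamma_i}$. It shows that the $\chi_{\Gamma_i}$ are linearly independent in $L^1(|Dp|)$. Hence there are fields $Y_1,\dots,Y_m\in C_c^\infty$, supported away from the $\Gamma_i$, for which the matrix

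$$\Big(\int p\,\chi_{\Gamma_i}\,\nabla\cdot Y_k\Big)_{i,k} \tag{11}$$

is invertible. Choose disjoint tubes $T_i$ around the $\Gamma_i$ that miss these supports. Let $\mathcal N_i$ be an arbitrarily small closed neighbourhood of $\Gamma_i$ consisting of graphs in the interior of $T_i$.

Apply Lemma 5.4 with $p_n=p+\frac1n\sum_j\chi_{L_j}$ and with $\rho$ the distance to $\bigcup\mathcal N_i$. Since $u$ jumps across $\Gamma_i$ and $u_n\to u$, some curves of $u_n$ come arbitrarily near to points of $\Gamma_i$. Their limits belong to $Z(p)$ and meet $\Gamma_i$, so they equal $\Gamma_i$. For large $n$ these curves lie in $\mathcal N_i$, and hence are extremal for $\tilde p_n$.

We replace $p$ by $\tilde p_n$ for a large $n$. Now all weights are positive, $Z(p)$ is contained in $\bigcup\mathcal N_i$ and meets every $\mathcal N_i$, and (11) is still invertible.

*Step 3: removing tangencies and degeneracy.* The function $h=1_{\{p\ne0\}}$ is a linear combination of the $\chi_{L_j}$. For small $|\tau|$, $p_\tau=p+\tau h$ is a step function with the same lines and positive weights.

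Fix $i$. Let $m_i(\tau)$ be the minimum of $E_{p_\tau}$ over all sets of finite perimeter that agree outside $T_i$ with the domain enclosed by $\Gamma_i$, taken with the sign of $\Gamma_i$. The function $m_i$ is concave, and $m_i(0)=0$. For $\tau=0$ the boundary of a minimizer consists of extremal curves in $\mathcal N_i$. These all have the same orientation, so it is a single curve. By the regularity theorem, for small $|\tau|$ every minimizer is a graph in the interior of $T_i$, close to $\mathcal N_i$. It is $C^{1,1}$ and has curvature $p_\tau$ off the lines. Being closed, it contains an arc in $\{h=1\}$.

Let $y,y'$ be minimizers for $\tau\le\tau'$. By submodularity of the perimeter and $h\ge0$, the graphs $\min(y,y')$ and $\max(y,y')$ are minimizers for $\tau$ and $\tau'$. If $y$ and $y'$ meet, these two graphs touch, and Step 1 gives $y=y'$. The curvature on an arc in $\{h=1\}$ then gives $\tau=\tau'$. So all minimizers, for all small $|\tau|$, are pairwise disjoint, and each belongs to only one $\tau$.

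Only finitely many of them are tangent to a line. Otherwise infinitely many would be tangent to one closed arc of a line, at points converging to some $x$. In Cartesian coordinates near $x$ they are graphs over a fixed interval. Their differences from the arc are all strictly convex or all strictly concave. So they all lie on the same side of the arc and touch it. Any two of them would then meet.

Now choose a small $\tau$ at which all $m_i$ are twice differentiable and no minimizer is tangent to a line. Almost every small $\tau$ has these properties. Every minimizer $y$ satisfies $\langle h,\chi_y\rangle=-m_i'(\tau)$. Two disjoint minimizers would give different values, so the minimizer is unique.

Let $Q$ be its form from Lemma 4.1. Minimality gives $Q\ge0$. For smooth $\phi$, we test $m_i(\tau\pm\sigma)$ with $y\pm\sigma\phi$, add the two inequalities, and use (9). Dividing by $\sigma^2$ and letting $\sigma\to0$ gives

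$$m_i''(\tau)\le Q(\phi)-2\int(h\,\mathfrak j)(s,y(s))\,\phi(s)\,ds .$$

This extends to $\phi\in H^1$. If $Q(\phi)=0$, then $Q(t|\phi|)=0$ for all $t>0$. Letting $t\to\infty$ shows that $\phi$ vanishes on an arc. But $\phi$ solves the Euler-Lagrange equation of $Q$, a linear second order equation with linear transmission conditions at the $s_k$. Hence $\phi=0$. So $Q$ is positive definite. It is a compact perturbation of a coercive form, and is therefore coercive.

*Step 4: restoring the constraints.* Put $\Psi_\theta=\mathrm{id}+\sum\theta_kY_k$. This map is the identity on the tubes. For every graph $\Gamma$ in $T_i$,

$$E_{p_\tau\circ\Psi_\theta^{-1}}(\Gamma)=E_{p_\tau}(\Gamma)-\int p_\tau\,\chi_{\Gamma_i}\,(\det D\Psi_\theta-1).$$

Since (11) is invertible, the implicit function theorem gives $\theta(\tau)$, tending to zero with $\tau$, for which the last integral equals $m_i(\tau)$ for every $i$.

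For this $\theta$ the energy is nonnegative on graphs in $T_i$, and it vanishes only at the minimizer from Step 3. By Lemma 2.3(b), for small $\tau$ the function $p_\tau\circ\Psi_\theta^{-1}$ belongs to $K$ and has exactly these $m$ extremal curves. It equals $p_\tau$ in the tubes, so it is regular. We keep the values $a_i$. The lines have been moved only by maps close to the identity in $C^2$, so the new pair is admissible. $\square$

*Proof of Theorem 3.2.* On the open set $\{\|f\|_*<1\}$ the only solution is $u=0$. Together with this set, the functions $f\in C_c^\infty$ with $\|f\|_*>1$ are dense in $X$. It suffices to find, within distance $2\eta$ of such an $f$, an image to which Proposition 4.3 applies.

For an admissible pair, define $W$, $A_i$ and $l$ from its lines and the curves of $\tilde u$. Under the small changes in Lemma 6.2, $\dim W$ cannot increase. Indeed, a limit of vectors in the perturbed spaces satisfies the conditions that define $W$. Likewise, linear independence persists.

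Among the admissible pairs produced by Lemma 6.2 choose one with $\dim W$ minimal, and write $\tilde p=p[b]$. Suppose that $0\neq d\in W$. By transversality, $p[d]$ vanishes near every $\Gamma_i$. Since also $\langle p[d],\chi_{\Gamma_i}\rangle=0$, adding a multiple of $p[d]$ does not change the energy of curves near $\Gamma_i$.

Let $t^*$ be the largest $t$ with $b+td\ge0$ and $p[b+td]\in K$. It is finite, and by Lemma 2.3(b) it is positive. By the same lemma, one of two things happens at $t^*$.

- A weight $b_j+t^*d_j$ vanishes, so that $d_j\neq0$. We delete this line.
- A new extremal curve $\Gamma_0$ appears, so that $\langle p[d],\chi_{\Gamma_0}\rangle=E_{\tilde p}(\Gamma_0)/t^*>0$. We add a small positive multiple of $\chi_{\Gamma_0}$ to $\tilde u$.

In both cases we obtain an admissible pair whose space $W$ is smaller. Lemma 6.2 then contradicts minimality. Hence $W=\{0\}$.

Next we make $A_1,\dots,A_m,l$ linearly independent. Suppose that $(c_0,\dots,c_m)\neq0$ and that

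$$\Lambda(L)=c_0|L|+\Big\langle\sum_ic_i\chi_{\Gamma_i},\chi_L\Big\rangle$$

vanishes on all lines. By Lemma 2.3(c), every $\Gamma_i$ crosses a line. Choose a line $L$ crossing some $\Gamma_i$, where we take $c_i\neq0$ if $c_0=0$.

Consider the curves $L'=\Phi(L)$ that are disjoint from $L$, with $\Phi$ in an arbitrarily small $C^2$-neighbourhood of the identity. If $\Lambda$ vanished on all of them, its first variation would give $c_0\kappa+\sum c_i\chi_{\Gamma_i}=0$ on each. For $c_0=0$ this fails at the crossing. For $c_0\neq0$ it fails because the curvature can be varied locally. So some $L'$ has $\Lambda(L')\neq0$, and we add it as a line of weight zero.

The pair remains admissible, and the rank of $(A_1,\dots,A_m,l)$ increases. The space $W$ stays trivial, because $L'$ crosses $\Gamma_i$ and so $p[d]=0$ on $\Gamma_i$ forces its coefficient to vanish. After finitely many such steps the vectors are independent.

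A last application of Lemma 6.2 gives a regular step function with both properties. By Lemma 2.4(b) we may assume that $Z(\tilde v)$ consists exactly of its lines. Proposition 4.3 applies to $\tilde f=\tilde u+\tilde v$, and $\|\tilde f-f\|<2\eta$. $\square$

*Proof of Theorem 3.3.* As in Lemma 3.1, or by [16, Theorem 3.4], $u$ minimizes (2) if and only if there is $p\in\partial J(u)$ with

$$J(p)\le\lambda,\qquad\langle p,f-u\rangle=\lambda\|f-u\|_* .$$

These pairs again form a nonempty product set. If $\mu=\|f-u\|_*>0$, the conditions say that $J(p)=\lambda$ and that $(u/\mu,p)$ is a saddle point for $f/\mu$.

The interior of the set of pairs for which $0$ is the only minimizer needs no argument. So it suffices to approximate pairs $(f,\lambda)$ that have a nonzero minimizer. After a slight increase of $\lambda$, zero is not a minimizer, and this is an open condition. We then replace $f$ by a nearby function in $C_c^\infty$ with $J(f)>\lambda\|f\|_*$, which we obtain by adding a small, rapidly oscillating term. Now neither $0$ nor $f$ is a minimizer. Multiplying $f$ by a constant, we may assume that $\mu=1$ for a chosen minimizer.

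Repeat the preceding proof with the additional admissibility condition $|J(\tilde p)-\lambda|<\eta$, and with $W\cap l^\perp$ in place of $W$. This is possible because $J(p[b+td])$ is constant in $t$ for $d\perp l$, and all other steps change $J(\tilde p)$ arbitrarily little. We obtain $\tilde u,\tilde p,\tilde v$ with $\tilde p$ regular, $Z(\tilde v)$ equal to the set of lines, $W\cap l^\perp=\{0\}$, and $A_1,\dots,A_m,l$ independent. Put $\tilde f=\tilde u+\tilde v$ and $\tilde\lambda=J(\tilde p)$.

The pair $(\tilde u,\tilde p)$ is optimal for $(\tilde f,\tilde\lambda)$, and it is the only one. Any other dual variable differs from $\tilde p$ by $p[d]$ with $d\in W\cap l^\perp$. Any other minimizer is a combination $\bar u$ of the $\chi_{\Gamma_i}$ with

$$\langle\tilde f-\bar u,\chi_{L_j}\rangle=\|\tilde f-\bar u\|_*|L_j|\qquad\text{for all }j,$$

so independence gives $\bar u=\tilde u$.

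Let $(f_n,\lambda_n)\to(\tilde f,\tilde\lambda)$, with optimal pairs $(u_n,p_n)$. The minimal values converge, $u_n\rightharpoonup\tilde u$, and both terms of (2) are weakly lower semicontinuous. Hence $\mu_n=\|f_n-u_n\|_*\to1$. By Lemma 3.1, every subsequence of $(u_n/\mu_n,p_n)$ has a limit point that is a saddle point for $\tilde f$ and whose dual variable has total variation $\tilde\lambda$. This limit is $(\tilde u,\tilde p)$.

The argument of Proposition 4.3 now shows that $u_n$ has the form (8) for large $n$. Uniqueness follows as above, from the independence of the vectors formed with the curves of $u_n$ and level curves of $p_n$. $\square$

## 7 Conclusion

For generic images in $L^2\cap L^q(\mathbb R^2)$, $2<q<\infty$, Meyer's model returns a cartoon in the literal sense: finitely many patches of constant grey value with regular, stable contours. This distinguishes it from the ROF model, whose generic output is continuous. It also means that Meyer's model staircases completely and places sharp edges where a smooth image has none. The theorem gives no upper bound on the number of steps and no lower bound on their height, so it is compatible with computed pictures that look smoothly shaded.

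Several questions remain. We use $q>2$ for the $C^1$ convergence of level lines and $q<\infty$ to accommodate corrugated lines, and we make no claim about the endpoint topologies or about bounded domains. For the penalized functional, Theorem 3.3 and the Kuratowski-Ulam theorem give an open and dense set of images for all $\lambda$ outside a meagre set. We have not proved this for every individual $\lambda$. It would also be interesting to know whether the cartoon is almost surely piecewise constant under natural models of random noise.
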